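# When SGD Beats Adam: The Growth of the Objective Decides Which Tail Is Sharper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Liang and Zou (2026) proved that, for smooth objectives and bounded-variance noise, Adam with $\beta_2=1-1/T$ pays a factor $\delta^{-1/2}$ for confidence $1-\delta$, while SGD pays $\delta^{-1}$. We determine how far this separation extends and show that it can reverse. If the objective grows with order $s\in(0,2]$, the exact factor for plain SGD is $\delta^{-s/2}$. If the objective is bounded, it is $\log(1/\delta)/\log\log(1/\delta)$, with no clipping and no assumption beyond bounded variance. Adam gains nothing from slow growth. It pays $\delta^{-1/2}$ on bounded two-dimensional objectives for every step size, including step sizes tuned to $\delta$. Thus Adam has the sharper tail for superlinear growth, and SGD has the sharper tail for sublinear growth. We also find the exact rates of SGD tuned to $\delta$, which are never worse than Adam's.

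## 1 Introduction

Consider a smooth objective $f$, stochastic gradients of bounded variance, and the stationarity measure
$$R_T:=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2 .$$
Jin, Liang and Zou [1] showed that Adam satisfies $R_T=\widetilde O(1/\sqrt{\delta T})$ with probability $1-\delta$. They also showed that SGD with a given step size can have $R_T=\widetilde\Omega(1/(\delta\sqrt T))$ with probability $\delta$, once $\delta$ is small enough. They attribute the gap to second-moment normalization, which limits how far a rare large gradient can move the iterate.

Their hard objective for SGD is $x^2/2$, on which a jump of length $r$ costs $r^2/2$. Many objectives charge much less. Logistic and Huber losses grow linearly, and the Cauchy loss grows logarithmically. Sigmoid losses, Tukey's loss and trigonometric polynomials are bounded. This raises the following question.

> *On which objectives does second-moment normalization sharpen the tail of $R_T$, and can it make the tail heavier?*

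Table 1 gives the answer.

**Table 1.** *The factor multiplying $T^{-1/2}$ in the worst-case $(1-\delta)$-quantile of $R_T$. Here $\ell=\log(1/\delta)$, $\delta$ is small and $T\ge\delta^{-3}$.*

| Growth order | SGD, step $\eta/\sqrt T$, $\eta$ fixed | SGD, best step for $\delta$ | Adam, best step for $\delta$ |
|---|---|---|---|
| $s=0$ (bounded) | $\ell/\log\ell$ | $\sqrt\ell$ | $\delta^{-1/2}$ |
| $0<s<1$ | $\delta^{-s/2}$ | $\delta^{-s/(4-2s)}$ | $\delta^{-1/2}$ |
| $s=1$ (Lipschitz) | $\delta^{-1/2}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| $1<s<2$ | $\delta^{-s/2}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| $s=2$ (all smooth $f$) | $\delta^{-1}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |

*The SGD entries are exact up to constants. The Adam entries are lower bounds, which [1] attains up to $\ell^6$ with a fixed $\eta$. The last row is the setting of [1].*

### 1.1 Main Contributions

(1) **Exact Tail Law for SGD.** We prove matching upper and lower bounds in terms of the step size, the horizon, the confidence and the growth order (Theorem 1). For example, if $\sup f-\inf f\le M$ and $\gamma\le1/L$, then with probability at least $1-\delta$,
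$$R_T\le\frac{2M\,(1+\log(1/\delta))}{\gamma T}+4L\gamma\sigma^2\qquad\text{(SGD)}.$$
To our knowledge, earlier logarithmic-confidence bounds for smooth nonconvex problems need light-tailed noise or a modified algorithm.

(2) **Lower Bounds for Adam That Survive Tuning.** On bounded objectives, and for every step size, Adam can have
$$R_T\ge\frac{c}{\sqrt{\delta T}}\qquad\text{(Adam)}$$
with probability greater than $\delta$ (Theorem 3). At the step size $\eta/\sqrt T$ with fixed $\eta$, no special objective is needed. The bound holds on each objective that satisfies a mild nondegeneracy condition (Theorem 2). Both results allow any fixed momentum and use i.i.d. additive noise.

(3) **A Reversed Separation.** The separation of [1] extends to every superlinear growth order, vanishes at linear growth and reverses below it. The reversal is visible on a single problem. For $f(x)=1-\cos x$ with Student-$t_3$ noise, Adam misses a constant accuracy with probability $\Omega(T^{-2})$, while SGD misses it with probability $e^{-\Omega(\sqrt T)}$ (Proposition 2).

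### 1.2 Related Work

**Lower Bounds for Adam.** Chezhegov et al. [4] used one large sample to inflate Adam's denominator and deduced a polynomial dependence on $1/\delta$, including on a truncated Huber loss. Our constructions use this freezing mechanism.

The closest lower bound is [2, Proposition 4.1]. It gives $\delta^{-1/2}$ for $\beta_1=0$ and fixed $\eta\le1$, on a ramp designed for the pair $(\delta,T)$. We adapt that ramp for small step sizes. Large step sizes, which are the ones that help SGD on bounded objectives, need a different construction.

Jin et al. [3] determine Adam's best rate in expectation over all step sizes, using among other things a shock that delays recovery on a quadratic. Under bounded variance that rate is $T^{-1/2}$, the same as for SGD.

**High-Probability Bounds for SGD.** Polylogarithmic confidence is known under light tails [5, 6] and with clipping [7, 8]. One of the bounds for clipped Adam in [4] assumes a bounded objective. We show that plain SGD already has logarithmic confidence under that assumption.

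Polynomial lower bounds for SGD appear in [1, 8, 9], for classes that impose no uniform bound on the range of $f$. Wu [10] proves Nagaev-type bounds under conditional moment assumptions, with step sizes that depend on $\delta$. We claim no novelty for the SGD exponents at $s=2$. Our subject is their dependence on the growth of $f$.

**Techniques.** The noiseless intermediate iterate in Section 3.1 was used for another purpose in [11]. The concentration tools are Bennett's inequality in martingale form [12] and Fuk–Nagaev truncation [13]. The three-point noise and the single-shock event are those of [1].

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_1$. At step $t$ the method observes $g_t=\nabla f(x_t)+\xi_t$. We write $\mathbb E_{t-1}$ for expectation given the history before this observation.

### 2.1 SGD and Adam

SGD sets $x_{t+1}=x_t-\gamma g_t$. We take Adam exactly as in [1]. It starts from $m_0=0$ and $v_0=v\mathbf 1$, and sets, coordinatewise,
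$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\gamma\frac{m_t}{D_t},$$
where $D_t:=\sqrt{v_t}+\epsilon$. Throughout, $\beta_2=1-1/T$, and $\beta_1\in[0,1)$ and $v,\epsilon>0$ are fixed. For both methods we put $\eta:=\gamma\sqrt T$.

### 2.2 Technical Assumptions

The first three assumptions are those of [1].

**Assumption 1 (Finite gap).** $f^*:=\inf f>-\infty$ and $f(x_1)-f^*\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^2\le\sigma^2$, with $\sigma>0$.

Let $\bar f:=f-f^*+1$. Assumptions 1 and 2 imply the standard bound $\|\nabla f\|^2\le2L(f-f^*)$.

**Assumption 4 (Growth of order $s\in[0,2]$).** For all $x,y$,
$$|f(x)-f(y)|\le M\max\{1,\|x-y\|\}^s\quad\text{if }s\le1,\qquad\qquad\|\nabla f(x)\|\le M\bar f(x)^{1-1/s}\quad\text{if }s>1 .$$

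The model case is $(1+\|x\|^2)^{s/2}$. For smooth $f$, order $0$ means bounded, order $1$ means Lipschitz, and order $2$ always holds with $M=\sqrt{2L}$. A $\nu$-Hölder gradient gives order $1+\nu$. The function $\log(1+\|x\|^2)$ has every order $s>0$.

**Worst-case quantiles.** Let $\mathcal C_s$ be the class of instances satisfying Assumptions 1–4 with $d=2$, $L=M=\Delta=3$ and $\sigma=1$. One-dimensional instances are included by ignoring a coordinate. For a method $\mathsf A$, define
$$Q_s^{\mathsf A}(\gamma,T,\delta):=\inf\{r:\ \mathbb P(R_T>r)\le\delta\text{ for every instance in }\mathcal C_s\}.$$
One instance with $\mathbb P(R_T\ge r)>\delta$ shows that $Q_s^{\mathsf A}\ge r$. A $3$-smooth objective whose range has length at most $3$ and whose gradient has norm at most $3$ is admissible for every $s$.

**Notation.** We put $\ell:=\log(1/\delta)$ and $\lambda:=\gamma^2\sigma^2T$. The positive constants $c,C$ may change between occurrences and never depend on $T$ or $\delta$.

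We quote one result. It is used only to show that our lower bounds for Adam are nearly attained.

**Fact ([1, Theorem 1]).** Under Assumptions 1–3 there are $\eta,C>0$, depending only on $d,L,\Delta,\sigma,\beta_1,v,\epsilon$, with the following property. For all $T\ge10$ and $\delta\in(0,1)$, Adam satisfies $R_T\le C(1+\ell)^6/\sqrt{\delta T}$ with probability at least $1-\delta$.

## 3 Main Results

### 3.1 How Slow Growth Benefits SGD but Not Adam

Split an SGD step into the noiseless step $y_t:=x_t-\gamma\nabla f(x_t)$ and the perturbation $-\gamma\xi_t$. Let
$$Z_t:=f(y_t-\gamma\xi_t)-f(y_t)$$
be the change in objective caused by the noise. For $\gamma\le1/L$, smoothness gives $f(y_t)\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2$. Summing over $t$ yields
$$\frac{\gamma T}2R_T\le f(x_1)-f^*+\sum_{t=1}^TZ_t .\tag{1}$$
Smoothness also gives $Z_t\le-\gamma\langle\nabla f(y_t),\xi_t\rangle+\frac L2\gamma^2\|\xi_t\|^2$, and hence
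$$\mathbb E_{t-1}Z_t\le\frac{L\lambda}{2T}.\tag{2}$$

Standard analyses use this quadratic bound along the path, and so inherit the tail of $\|\xi_t\|^2$. We use it only for the mean in (2). The fluctuations of $Z_t$ are governed by the growth of $f$, so a slowly growing objective truncates the effect of the noise by itself.

For intuition, take $\gamma\asymp T^{-1/2}$. Bounded variance permits a shock of size about $\sqrt{T/\delta}$ with probability $\delta$.

- **SGD** jumps a distance $\delta^{-1/2}$ and gains height $\delta^{-s/2}$. It then descends at full speed.
- **Adam** jumps a constant distance and gains constant height. It then descends $\delta^{-1/2}$ times more slowly.

The two costs are equal at $s=1$.

### 3.2 Convergence Rate of SGD

**Proposition 1 (Bounded objectives).** Suppose that Assumptions 1–3 hold, $\sup f-\inf f\le M$ and $\gamma\le1/L$. For every $d$, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, SGD satisfies
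$$R_T\le\frac{2M(1+\ell)}{\gamma T}+4L\gamma\sigma^2 .$$
If the noise is centered and only $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$ for some $p\in(1,2)$, the same bound holds with last term $C_{L,M}\,\gamma^{p-1}\sigma^p$.

For the general law, define
$$\Phi_0:=1+\lambda+\frac{\ell}{\log(e+\ell/\lambda)},\qquad\Phi_s:=1+\lambda+\Big(\frac\lambda\delta\Big)^{s/2}\quad(0<s\le2).$$

**Theorem 1 (Tail law of SGD).** Let $s\in[0,2]$.

(a) Suppose that Assumptions 1–4 hold and $\gamma\le1/L$. For every $d$, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R_T\le C\,\frac{\Phi_s}{\gamma T},$$
where $C$ depends only on $s,L,M,\Delta$.

(b) Let $T\ge20$, $\delta\le1/128$ and $\gamma>0$. With $c$ depending only on $s$,
$$Q_s^{\rm SGD}\ge c\min\Big\{1,\frac{\Phi_0}{\gamma T}\Big\}\qquad\text{and}\qquad Q_s^{\rm SGD}\ge c\min\Big\{1,\frac{\Phi_s}{\gamma T}\Big\}.$$
When $0<s<1$, the second inequality is claimed only for $\gamma\le\delta$.

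Gradients are bounded on $\mathcal C_0$. So $Q_0^{\rm SGD}\asymp\min\{1,\Phi_0/(\gamma T)\}$ for every step size, even when $\delta$ is exponentially small in $T$.

### 3.3 Lower Bounds for Adam

For a fixed prefactor $\eta$, the factor $\delta^{-1/2}$ appears objective by objective.

**Theorem 2 (Each fixed objective).** Fix $\eta>0$, $x_1\in\mathbb R^d$ and an objective satisfying Assumptions 1 and 2. Suppose that

- the set $\{f\le f(x_1)+\rho\}$ is bounded for some $\rho>0$, and
- no two stationary points of $f$ differ by exactly $2\eta\mathbf 1$.

Then there are $c,\delta_0,T_0>0$ such that, for all $\delta\le\delta_0$ and $T\ge T_0$, some i.i.d. symmetric noise of variance $1$ makes Adam satisfy
$$\mathbb P\Big(R_T\ge c\min\Big\{1,\frac1{\sqrt{\delta T}}\Big\}\Big)>\delta .$$

The theorem covers the quadratic of [1], the Cauchy loss and the bounded loss $\|x\|^2/(1+\|x\|^2)$, from any starting point. On the last of these, at $\delta=1/T$, Adam's quantile stays bounded away from zero. SGD's is $O(\log T/\sqrt T)$ by Proposition 1.

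On a bounded objective, a larger step size speeds up a frozen coordinate, and the height gained in one jump remains bounded. One might therefore expect tuning to improve Adam's exponent. It does not.

**Theorem 3 (Every step size).** There are $c,\delta_0>0$, depending only on $\beta_1,v,\epsilon$, such that for all $\delta\le\delta_0$, $T\ge\delta^{-3}$ and $s\in[0,2]$,
$$\inf_{\gamma>0}Q_s^{\rm Adam}(\gamma,T,\delta)\ge\frac c{\sqrt{\delta T}} .$$
The hard instances have bounded objectives and i.i.d. additive noise.

### 3.4 Advantage of SGD over Adam

**Corollary 1.** All entries of Table 1 hold for sufficiently small $\delta$ and $T\ge\delta^{-3}$.

*Proof.* The last column follows from Theorem 3 and the Fact. On $\mathcal C_s$ we have $\lambda=\eta^2$, so for $s>0$,
$$\frac{\Phi_s}{\gamma T}=\frac1{\sqrt T}\Big(\frac1\eta+\eta+\eta^{s-1}\delta^{-s/2}\Big).$$
For fixed $\eta$, the bracket has order $\delta^{-s/2}$. Up to constants, it is minimized at $\eta=\delta^{-s/(4-2s)}$ if $s\le1$, and at $\eta=\sqrt\delta$ if $s\ge1$.

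For $s=0$ the corresponding factor is $\Phi_0/\eta$. It has order $\ell/\log\ell$ for fixed $\eta$, and order $\sqrt\ell$ at $\lambda=\ell$. It is always at least $c\sqrt\ell$, because $\sqrt z\ge c\log(e+z)$ for $z=\ell/\lambda\ge1$.

All these choices have $\gamma\le\delta$, so both parts of Theorem 1 apply. Steps $\gamma>\delta$ do not help, since the first bound in Theorem 1(b) then gives $Q_s^{\rm SGD}\ge c\delta\ge c/\sqrt{\delta T}$. ∎

The tuned column is consistent with the SGD lower bound of [1]. That bound requires $\delta$ to lie below a threshold depending on $\gamma$, which excludes $\eta=\sqrt\delta$ for small $\delta$.

So far the noise law has depended on $(\delta,T)$, as it does in [1]. The reversal does not need this.

**Proposition 2 (One fixed problem).** Let $f(x)=1-\cos x$, let $x_1\in\mathbb R$, and fix $\eta>0$ with $2\eta\notin\pi\mathbb Z$. There are $c,a_0,T_0>0$ such that, for every i.i.d. symmetric noise of variance at most $1$, all $a\ge a_0$ and all $T\ge T_0$, Adam satisfies
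$$\mathbb P\big(R_T\ge c\min\{1,a/\sqrt T\}\big)\ge\frac T{40}\,\mathbb P\big(|\xi_1|\ge a\sqrt T\big).$$

Take Student-$t_3$ noise scaled to variance $1$, and set $a=\sqrt T$. With the same step size for both methods and $T$ large, Propositions 1 and 2 give
$$\mathbb P_{\rm Adam}(R_T\ge c)\ge c'T^{-2},\qquad\mathbb P_{\rm SGD}(R_T\ge c)\le e^{-c''\sqrt T}.$$

## 4 Proof Sketch of Theorems 1 and 3

**Step 1 (Concentration of the objective increments).** By (1) and (2), it suffices to control the fluctuations of $\sum Z_t$. For $s\le1$, the total conditional variance is $O(\lambda)$. With probability $1-\delta/2$, every $Z_t$ is $O(1+(\lambda/\delta)^{s/2})$, and Bennett's inequality applies. For $s>1$ we work with $\min\{\bar f,K\}$, which is Lipschitz.

**Step 2 (Matching instances for SGD).** One long jump produces the term $(\lambda/\delta)^{s/2}$. On $1-\cos x$, each isolated jump of length $\pi/2$ costs about $1/\gamma$ iterations of constant gradient. The number of these jumps is binomial with mean of order $\lambda$, and its quantile produces $\Phi_0$.

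**Step 3 (Freezing Adam).** A shock of size $a\sqrt T$, with $a\asymp\delta^{-1/2}$, moves a coordinate by about $\eta$ and slows it by a factor $a$. When $\eta$ is bounded, the shock can push the iterate onto a long ramp, where it stays.

**Step 4 (A moving target).** When $\eta$ is large, we freeze the first coordinate and let the second determine where the first should be. The second coordinate is not frozen, and it can receive about $\eta^2$ jumps of constant length. Each jump has a constant chance of moving the target, which costs the frozen coordinate about $a/\gamma$ iterations. This gives $R_T\gtrsim\min\{1,a\eta/\sqrt T\}$, a bound that increases with $\eta$.

## 5 Conclusion

Adam with $\beta_2=1-1/T$ replaces a long jump by a long slowdown. This improves the confidence exponent when the objective is superlinear and SGD is not tuned to $\delta$. It worsens the exponent when the objective is sublinear, whatever step size Adam uses.

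Our lower bounds for Adam concern the calibration of [1], with $\beta_1,v,\epsilon$ fixed. They make no claim about shorter second-moment memory. We have not tried to optimize the condition $T\ge\delta^{-3}$.

## Appendix A. Useful Lemmas

Put $D_-:=\sqrt v/2$ and $D_+:=\sqrt{v+16}+\epsilon$. For $T\ge2$ we have $\beta_2^T\ge1/4$, so every Adam denominator is at least $D_-$.

For $A\ge1$, let $\mathrm{Tri}(A)$ be the law that gives mass $1/(2A^2)$ to each of $\pm A$ and the remaining mass to $0$. It has variance $1$.

**Lemma 1 (Bennett's inequality).** Let $X_1,\dots,X_T$ be adapted and let $b>0$. Suppose that $X_t\le b$, $\mathbb E_{t-1}X_t\le\mu/T$ and $\mathbb E_{t-1}X_t^2\le V/T$. For each $\theta>0$, with probability at least $1-\delta$,
$$\sum_tX_t\le\mu+\frac Vb\cdot\frac{e^\theta-1-\theta}\theta+\frac{b\ell}\theta\le\mu+\frac Vbe^\theta+\frac{b\ell}\theta .$$

*Proof.* The function $(e^z-1-z)/z^2$ is increasing, so
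$$e^{\theta X_t/b}\le1+\theta X_t/b+(e^\theta-1-\theta)X_t^2/b^2 .$$
Successive conditioning gives $\mathbb E\exp(\theta\sum X_t/b)\le\exp(\theta\mu/b+(e^\theta-1-\theta)V/b^2)$. Markov's inequality gives the first bound, and $e^\theta-1\le\theta e^\theta$ gives the second. ∎

**Lemma 2 (A single shock).** Let $T\ge20$ and $\delta\le1/128$, and put
$$a:=(64\delta)^{-1/2},\qquad A:=a\sqrt T.\tag{3}$$
Let $\zeta_1,\dots,\zeta_T$ be i.i.d. with law $\mathrm{Tri}(A)$, and fix signs $\varsigma_j\in\{\pm1\}$. Let $E$ be the event that, for some $j\le T/4$, $\zeta_j=\varsigma_jA$ and all other $\zeta_t$ vanish. Then $\mathbb P(E)\ge3\delta$.

*Proof.* Since $\lfloor T/4\rfloor\ge T/5$ and $a^2\ge2$,
$$\mathbb P(E)\ge\frac T5\cdot\frac1{2A^2}\Big(1-\frac T{A^2}\Big)\ge\frac1{20a^2}\ge3\delta.\qquad∎$$

**Lemma 3 (Adam's response to a shock).** Fix one coordinate of an Adam run and a time $j$ with $\alpha:=|g_j|/\sqrt T>0$. Let $m_t^\circ,v_t^\circ$ be the moments computed from the same gradient sequence with $g_j$ replaced by $0$. Suppose that $j+k\le T$ and that $\sqrt{v_t^\circ}+\epsilon\le D$ for $j\le t<j+k$. Then
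$$\big|x_{j+k}-x_j+\eta\,\mathrm{sgn}(g_j)(1-\beta_1^k)\big|\le\eta\Big(\frac D\alpha+\frac1{(1-\beta_1)T}\Big)+\frac{2\gamma}\alpha\sum_{t=j}^{j+k-1}|m_t^\circ| .$$

*Proof.* For $t=j+i$ we have
$$m_t=(1-\beta_1)\beta_1^ig_j+m_t^\circ,\qquad v_t=\beta_2^i\alpha^2+v_t^\circ .$$
Hence $\alpha/2\le\beta_2^{i/2}\alpha\le D_t\le\alpha+D$. Convexity in $i$ and $\beta_2^{-T/2}\le2$ give $\beta_2^{-i/2}\le1+i/T$. Therefore $|\alpha/D_t-1|\le D/\alpha+i/T$.

Now sum the increments $-\gamma m_t/D_t$, using $\gamma|g_j|=\eta\alpha$ and $\sum_i(1-\beta_1)\beta_1^i\,i\le1/(1-\beta_1)$. ∎

**Lemma 4 (Very large steps).** Fix $\gamma_0>0$. Let $f(x)=1-\cos x$, and let the noise be i.i.d. uniform on $[-1,1]$. There are $c,T_0>0$ such that, for all $\gamma\ge\gamma_0$ and $T\ge T_0$, both methods satisfy $\mathbb P(R_T\ge c)\ge1/3$. For SGD one can take $T_0=2$.

*Proof.* Given the past, $x_{t+1}=x_t-\gamma\phi(g_t)$, where $g_t$ is uniform on a subinterval of $[-2,2]$ of length $2$. For SGD, $\phi(g)=g$. For Adam,
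$$\phi(g)=\frac{\beta_1m_{t-1}+(1-\beta_1)g}{\sqrt{\beta_2v_{t-1}+g^2/T}+\epsilon}.$$
The numerator is at most $2$ in absolute value. The denominator lies in $[D_-,D_+]$ and has derivative $O(1/T)$. So in both cases $\kappa_1\le\phi'\le\kappa_2$ for $T\ge T_0$, with positive constants $\kappa_1,\kappa_2$.

Thus $x_{t+1}$ has conditional density at most $1/(2\gamma\kappa_1)$, on an interval of length at most $2\gamma\kappa_2$. The probability that it lies within $\rho\le1$ of $\pi\mathbb Z$ is at most
$$\Big(\frac{2\gamma\kappa_2}\pi+2\Big)\frac\rho{\gamma\kappa_1}\le\frac{\rho\,(\kappa_2+2/\gamma_0)}{\kappa_1}.$$
Fix $\rho$ so that this is at most $1/2$. The fraction of times $t\in\{2,\dots,T\}$ with $|\sin x_t|\ge\sin\rho$ then has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and in that case $R_T\ge(\sin^2\rho)/8$. ∎

## Appendix B. Proofs of Upper Bounds for SGD

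### B.1 The Proof of Proposition 1

The objective is $G$-Lipschitz with $G^2=2LM$. Hence $Z_t\le M$ and $\mathbb E_{t-1}Z_t^2\le2LM\lambda/T$. By (2), Lemma 1 applies with
$$b=M,\qquad\mu=L\lambda/2,\qquad V=2LM\lambda.\tag{4}$$
Taking $\theta=1$ gives $\sum Z_t\le(\frac12+2(e-2))L\lambda+M\ell\le2L\lambda+M\ell$. Substitute this into (1) and use $f(x_1)-f^*\le M$.

For $p<2$, put $u=\gamma\|\xi_t\|$. Then
$$Z_t+\gamma\langle\nabla f(y_t),\xi_t\rangle\le\min\{Lu^2/2,\,2Gu\}\le Cu^p,\qquad Z_t^2\le\min\{G^2u^2,\,M^2\}\le Cu^p .$$
The same argument applies with $\mu$ and $V$ at most $C\gamma^p\sigma^pT$. ∎

### B.2 The Proof of Theorem 1(a)

**Case 1: $s=0$.** Use (4) with $\theta=\frac12\log z$, where $z=e+\ell/\lambda$. Since $\sqrt z\ge\log z\ge1$,
$$\lambda e^\theta=\frac{e\lambda+\ell}{\sqrt z}\le e\lambda+\frac\ell{\log z}.$$
Lemma 1 gives $\sum Z_t\le C\Phi_0$, and (1) finishes this case.

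**Case 2: $0<s\le1$.** A unit step along $\nabla f(x)$ raises $f$ by at least $\|\nabla f(x)\|-L/2$. So $f$ is $G$-Lipschitz with $G=M+L/2$.

By a union bound and Chebyshev's inequality, $\max_t\gamma^2\|\xi_t\|^2\le2\lambda/\delta$ with probability at least $1-\delta/2$. On this event, Assumption 4 gives $Z_t\le b:=2M\Phi_s$ for all $t$.

Apply Lemma 1 at level $\delta/2$ to $X_t=\min\{Z_t,b\}$, with $\mu=L\lambda/2$, $V=G^2\lambda$ and $\theta=1+s\ell/2$. We have $\Phi_s^2/\lambda\ge\delta^{-s/2}$. Indeed, if $\lambda\ge1$ the left side is at least $\Phi_s$, and if $\lambda\le1$ it is at least $\lambda^{s-1}\delta^{-s}$. Thus $\lambda e^\theta\le e\Phi_s^2$. Also $\log(2/\delta)\le2\theta/s$. Consequently, with probability at least $1-\delta$,
$$\sum_tZ_t=\sum_tX_t\le\frac{L\lambda}2+\frac{eG^2}{2M}\Phi_s+\frac{4M}s\Phi_s .$$
Now use (1).

**Case 3: $1<s\le2$.** Put
$$K:=2(\Delta+1)+L\lambda+(4M^2\lambda/\delta)^{s/2},\qquad h:=\min\{\bar f,K\}.$$
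Along any line, $h$ is absolutely continuous, and its derivative vanishes almost everywhere on $\{\bar f\ge K\}$. By Assumption 4, $h$ is therefore $MK^{1-1/s}$-Lipschitz.

Let $\tau$ be the first $t$ with $\bar f(x_t)\ge K$. The event $\{t<\tau\}$ is determined before $g_t$ is observed. Define
$$X_t:=\big(h(x_{t+1})-h(y_t)\big)\mathbf 1_{\{t<\tau\}}.$$
For $t<\tau$, the functions $h$ and $\bar f$ agree at $x_t$ and $y_t$, so $X_t\le Z_t$. Let $n=\min\{T,\tau-1\}$ and $N=\sum_{t\le T}(X_t-\mathbb E_{t-1}X_t)$. Summing the descent inequality and using (2),
$$h(x_{n+1})+\frac\gamma2\sum_{t\le n}\|\nabla f(x_t)\|^2\le\Delta+1+\frac{L\lambda}2+N\le\frac K2+N .$$

We have $\mathbb EN^2\le M^2K^{2-2/s}\lambda$, so $\mathbb P(N\ge K/2)\le4M^2\lambda K^{-2/s}\le\delta$. If $N<K/2$, then $h(x_{n+1})<K$. This excludes $\tau=n+1$, so $n=T$ and $R_T\le2K/(\gamma T)$. ∎

## Appendix C. Proofs of Lower Bounds for Adam

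### C.1 The Proof of Theorem 2

Let $S=\{f\le f(x_1)+\rho\}$, and let $S'$ be its closed $\ell_\infty$-neighborhood of radius $\eta+1$. Put $G=\max_{S'}\|\nabla f\|$. By compactness and the hypothesis on stationary points,
$$\kappa:=\min_{x\in S}\max_\pm\|\nabla f(x\pm\eta\mathbf 1)\|>0 .$$

**Step 1 (The noiseless run stays in $S$).** Run Adam without noise, and suppose that $x_1,\dots,x_t\in S$. For $k\le t$ we have $\|m_k\|\le G$ and $\|x_{k+1}-x_k\|\le\gamma G/D_-$. The error $e_k=m_k-\nabla f(x_k)$ satisfies
$$e_1=-\beta_1\nabla f(x_1),\qquad e_k=\beta_1\big(e_{k-1}+\nabla f(x_{k-1})-\nabla f(x_k)\big).$$
Hence $\|e_k\|\le G\beta_1^k+C\gamma$.

In each coordinate, $-m_{k,i}\,\partial_if(x_k)\le(e_{k,i}^2-m_{k,i}^2)/2$. When $T$ is large enough that $L\gamma\le D_-$, smoothness therefore gives
$$f(x_{k+1})-f(x_k)\le\frac{\gamma\|e_k\|^2}{2D_-}.$$
Summing, $f(x_{t+1})-f(x_1)\le C\gamma(1+\eta^2)\le\rho$ for $T\ge T_0$. By induction, the noiseless iterates, which we denote by $x_t^0$, all lie in $S$.

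**Step 2 (The shock).** Take $\xi_t=\zeta_t\mathbf 1/\sqrt d$, with $\zeta_t$ as in Lemma 2. Choose $\varsigma_j$ so that $z_j:=x_j^0-\varsigma_j\eta\mathbf 1$ satisfies $\|\nabla f(z_j)\|\ge\kappa$. Work on $E$, with shock time $j$. Then $x_j=x_j^0$. For $T\ge T_0$, every coordinate of $g_j$ has sign $\varsigma_j$ and satisfies $|g_{j,i}|/\sqrt T\ge a/(2\sqrt d)$.

Put
$$r=\min\Big\{1,\frac\kappa{2L\sqrt d}\Big\},\qquad n=\Big\lfloor\min\Big\{\frac T2,\frac{ra}{16\sqrt d\,G\gamma}\Big\}\Big\rfloor .$$
Let $k\le n$, and suppose that all iterates before time $j+k$ lie in $S'$. Lemma 3 applies in each coordinate with $|m_t^\circ|\le G$ and $D=\sqrt{v+G^2}+\epsilon$. For $\delta\le\delta_0$ and $T\ge T_0$, each of its two error terms is at most $r/4$. Hence
$$\|x_{j+k}-x_j+\varsigma_j\eta(1-\beta_1^k)\mathbf 1\|_\infty\le r/2 .$$
In particular $x_{j+k}\in S'$, so by induction this estimate holds for all $k\le n$.

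Fix $k_0\ge1$ with $\eta\beta_1^{k_0}\le r/2$. For $k_0\le k\le n$ we get $\|x_{j+k}-z_j\|_\infty\le r$, and thus $\|\nabla f(x_{j+k})\|\ge\kappa/2$. For $T\ge T_0$ we also have $n\ge2k_0$. So on $E$,
$$R_T\ge\frac{\kappa^2n}{8T}\ge c\min\{1,a/\sqrt T\}.$$
Lemma 2 and (3) complete the proof. ∎

### C.2 The Proof of Theorem 3

Use $a$, $A$, $\zeta_t$ and $E$ from Lemma 2, with all $\varsigma_j=-1$. Since $T\ge\delta^{-3}$, we have $\sqrt T\ge a^3$. Decreasing $\delta_0$ makes both $a$ and $T$ as large as needed. The constants $\gamma_0\le1$ and $\eta_0\ge1$ are chosen in Case 2 and depend only on $\beta_1,v,\epsilon$.

**Case 1: $\gamma\ge\gamma_0$.** Lemma 4 gives $Q_s^{\rm Adam}\ge c\ge c/\sqrt{\delta T}$.

**Case 2: $\gamma<\gamma_0$ and $\eta\ge\eta_0$.**

*The instance.* Fix a smooth $12$-periodic function $\psi$ with $|\psi'|,|\psi''|\le1$, equal to $0$ on $[-1,1]$ and to $\pi/2$ on $[5,7]$. Call these intervals and their translates by $12\mathbb Z$ the plateaus. Write $x=(u,w)$, start at the origin, and let
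$$f(u,w)=1-\cos\big(u-\psi(w)\big).$$
This function is $3$-smooth and takes values in $[0,2]$. Both partial derivatives are bounded by $1$, and $\partial_wf=0$ whenever $w$ lies on a plateau. Put
$$n=\Big\lfloor\frac a{40\gamma}\Big\rfloor,\qquad B=\frac{7D_+}\gamma,\qquad p=\min\Big\{\frac1{B^2},\frac1{6n}\Big\}.$$
For $a\ge80$ we have $n\ge a/(80\gamma)\ge1/\gamma$.

Let $\xi_{t,1}=\zeta_t/\sqrt2$. Independently, let $\xi_{t,2}$ be uniform on $[-B,B]$ with probability $p$ and zero otherwise. We call a draw from the uniform law a kick. The total variance is at most $\frac12+\frac13$.

*The first coordinate freezes.* Condition on a sequence $(\zeta_t)$ in $E$, with shock time $j$. Then $|g_{j,1}|\ge A/2$. For $t\ge T/2$, it follows that $D_{t,1}\ge a/4$. Also $|m_{t,1}|\le1+A\beta_1^{T/4}\le2$, because $A\le T$ and $T$ is large. Hence
$$|u_{t+k}-u_t|\le8\gamma k/a\le1/5\qquad(t\ge T/2,\ k\le n,\ t+k\le T).\tag{5}$$

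*Blocks.* Choose $J=\lfloor T/(6n)\rfloor$ disjoint blocks of $3n$ consecutive times in $(T/2,T]$. Call a block *clean* if it contains exactly one kick, at a time $\tau$ in its middle third. This has probability $np(1-p)^{3n-1}\ge np/2$.

In a clean block, write $D=D_{\tau-1,2}$ and $\chi=\xi_{\tau,2}$. Since $\max\{|\sin u_\tau|,|\cos u_\tau|\}\ge1/\sqrt2$, there is a plateau center $w^*$ with
$$|w^*-w_\tau|\le6,\qquad|\sin(u_\tau-\psi(w^*))|\ge1/\sqrt2 .$$
Call the block *good* if it is clean, $D\le D_+$ and
$$|w_\tau-\gamma\chi/D-w^*|\le1/4.\tag{6}$$
When $D\le D_+$, condition (6) restricts $\chi$ to a subinterval of $[-B,B]$ of length $D/(2\gamma)$. This interval is determined before $\chi$ is drawn. So (6) has conditional probability at least $D_-/(28D_+)$.

*A good block contains many large gradients.* Let $k_0\le n$ be a positive integer, to be fixed below. The constants $C$ in this paragraph do not depend on $k_0$.

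At least $n$ kick-free steps precede $\tau$. For small $\gamma_0$ we have $B\beta_1^n\le B\beta_1^{1/\gamma}\le1$, and therefore
$$|m_{\tau+k,2}-(1-\beta_1)\beta_1^k\chi|\le2\qquad(0\le k\le n).$$
For $k<k_0$, the second-moment recursion gives
$$|v_{\tau+k,2}-v_{\tau-1,2}|\le\frac{k_0D_+^2+k_0+(B+1)^2}T\le\frac{Ck_0}{\eta^2}.$$
All second moments are at least $v/4$, so $|1/D_{\tau+k,2}-1/D|\le Ck_0/\eta^2$. Sum the first $k_0$ updates, using (6) and $\gamma|\chi|\le7D_+$. This gives
$$|w_{\tau+k_0}-w^*|\le\tfrac14+C\big(\beta_1^{k_0}+k_0/\eta^2+k_0\gamma\big).\tag{7}$$
From time $\tau+k_0$ to the end of the block, $g_{t,2}=0$ for as long as $w_t$ stays on the plateau. The momentum then decays geometrically, so the further travel is at most
$$\frac{\gamma\beta_1|m_{\tau+k_0-1,2}|}{(1-\beta_1)D_-}\le C\big(\beta_1^{k_0}+\gamma\big).\tag{8}$$

Choose first $k_0$, and then $\gamma_0\le1/(2k_0)$ and $\eta_0$, so that the right sides of (7) and (8) sum to less than $1$. By induction, $w_{\tau+k}$ lies on the plateau around $w^*$ for all $k_0\le k\le n$. At these times, (5) gives $|\partial_uf|\ge1/\sqrt2-1/5>1/2$. Since $n\ge2k_0$, a good block contributes at least $n/8$ to $TR_T$.

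*Counting good blocks.* Mark a block if it is good, or if it is clean with $D>D_+$. Given everything before it, each block is marked with probability at least
$$q:=\frac{npD_-}{56D_+}.$$
The number of marked blocks thus stochastically dominates $\mathrm{Bin}(J,q)$.

We have $T/n\ge40\eta\sqrt T/a\ge40\eta$ and $T/B^2=\eta^2/(49D_+^2)$. Hence $J\ge T/(12n)$ and $Jq\ge cTp\ge c\eta_0$. Enlarge $\eta_0$ so that $Jq\ge16$. By Chebyshev's inequality, at least $Jq/2$ blocks are marked with probability at least $3/4$.

By Markov's inequality, $T^{-1}\sum_t\xi_{t,2}^2\le2$ with probability at least $5/6$. In that case $v_{t,2}\le v+6$ for all $t$, so every marked block is good. Thus, with conditional probability greater than $1/2$,
$$R_T\ge\frac{Jq}2\cdot\frac n{8T}\ge c\,np\ge c\min\{1,a\gamma\}\ge\frac{ca}{\sqrt T}.$$
Since $\mathbb P(E)\ge3\delta$, the unconditional probability exceeds $\delta$.

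**Case 3: $\eta<\eta_0$.** We use a ramp, as in [2]. Put
$$\theta=\min\Big\{D_-,\frac{(1-\beta_1)^2}4,\frac1{2\eta_0}\Big\},\qquad b^2=\frac{\theta a}{\sqrt T},\qquad f'(x)=-\min\{b,\ x_+,\ (3/b-x)_+\}.$$
Since $\sqrt T\ge a^3$, we have $b\le\sqrt\theta/a$, which is at most $1/(2\eta_0)$ for small $\delta_0$. The objective is $1$-smooth, its range has length at most $3$, and $f'=-b$ on $[b,2/b]$.

If $\eta\le1/a$, start at $x_1=b$ and use no noise. The iterates are nondecreasing and travel at most $\gamma Tb/D_-\le\theta/(bD_-)\le1/b$. They stay in $[b,2/b]$, so $R_T=b^2$.

If $\eta>1/a$, start at $x_1=0$ and take $\xi_t=\zeta_t$. On $E$, nothing moves before time $j$. For $a\ge\sqrt v+\epsilon$,
$$x_{j+1}\ge\frac{(1-\beta_1)\eta a}{a+\sqrt v+\epsilon}\ge\frac{1-\beta_1}{2a}\ge b .$$
Every $g_t$ is nonpositive, so the iterates are nondecreasing. From time $j$ on we have $D_t\ge a/2$, and $\sum_t|m_t|\le\sum_t|g_t|\le A+Tb$. The total travel is therefore at most
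$$\frac{2\gamma}a(A+Tb)=2\eta+\frac{2\eta\theta}b\le\frac2b .$$
So $R_T\ge3b^2/4$ on $E$. In both subcases, $Q_s^{\rm Adam}\ge ca/\sqrt T$. ∎

### C.3 The Proof of Proposition 2

Since $2\eta\notin\pi\mathbb Z$, we have $\kappa:=\min_x\max_\pm|\sin(x\pm\eta)|>0$. For $a\ge2$, let
$$p_a=\mathbb P(|\xi_1|\ge a\sqrt T)\le\frac1{2T},\qquad n=\Big\lfloor\min\Big\{\frac T2,\frac{\kappa a}{256\gamma}\Big\}\Big\rfloor .$$
We may assume $p_a>0$. For $j\le T/4$, let $E_j$ be the event that $j$ is the only time $t\le T$ with $|\xi_t|\ge a\sqrt T$. These events are disjoint, and each has probability at least $p_a/2$.

Put $h_t=1+|\xi_t|$ for $t\ne j$, and $h_j=0$. Conditioning on $E_j$ does not increase $\mathbb E\xi_t^2$ for $t\ne j$. So $\mathbb E[h_t\mid E_j]\le2$ and $\mathbb E[h_t^2\mid E_j]\le4$. By Markov's inequality, with conditional probability at least $1/2$,
$$\frac1T\sum_{t\le T}h_t^2\le16\qquad\text{and}\qquad\sum_{t=j}^{j+n-1}\sum_{i\le t}(1-\beta_1)\beta_1^{t-i}h_i\le8n .$$
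In the notation of Lemma 3, these bounds give $\sqrt{v_t^\circ}+\epsilon\le D_+$ and $\sum_{t=j}^{j+n-1}|m_t^\circ|\le8n$.

Given all the magnitudes $|\xi_t|$ and the noise before time $j$, the sign of $\xi_j$ is uniform. So with a further probability of at least $1/2$, we have $|\sin(x_j-\eta\,\mathrm{sgn}\,\xi_j)|\ge\kappa$.

On the resulting event, $g_j$ has the sign of $\xi_j$ and $\alpha\ge a/2$. For $a\ge a_0$, $T\ge T_0$ and $k\le n$, each error term in Lemma 3 is at most $\kappa/8$. Fix $k_0\ge1$ with $\eta\beta_1^{k_0}\le\kappa/4$. Then $|\sin x_{j+k}|\ge\kappa/2$ for $k_0\le k\le n$, so $R_T\ge c\min\{1,a/\sqrt T\}$. Summing over $j$, this happens with probability at least $\frac T5\cdot\frac{p_a}2\cdot\frac14$. ∎

## Appendix D. Proof of Lower Bounds for SGD

We prove Theorem 1(b). Lemma 4 settles the case $\gamma>1/20$, so let $\gamma\le1/20$. It suffices to prove $Q_s^{\rm SGD}\ge c\min\{1,Y/(\gamma T)\}$ separately for each summand $Y$ of $\Phi_0$ and $\Phi_s$. Any summand bounded by a constant is covered by Step 1.

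**Step 1 (The term $1$).** Take $f(x)=1-\cos x$, $x_1=\pi/2$ and no noise. Each step has length at most $\gamma$, so the first $\min\{T,\lceil1/\gamma\rceil\}$ iterates lie within $1$ of $\pi/2$. Hence
$$R_T\ge\tfrac14\min\{1,1/(\gamma T)\}.$$
This also settles the case $\gamma T<1$, so assume from now on that $\gamma T\ge1$.

**Step 2 (The remaining terms of $\Phi_0$).** Keep the same objective and use i.i.d. noise with law $\mathrm{Tri}(\pi/(2\gamma))$. A shock has probability $p=4\gamma^2/\pi^2$ and adds $\pm\pi/2$ to the iterate. Let $n=\lfloor1/(10\gamma)\rfloor\ge1/(20\gamma)$, and form $J=\lfloor T/(3n)\rfloor$ disjoint blocks of $3n$ consecutive times. Then $J\ge T/(6n)\ge\gamma T$.

Call a block clean if it contains exactly one shock, at a time $\tau$ in its middle third. The number $N$ of clean blocks has law $\mathrm{Bin}(J,q)$ with $q\ge np/2$. In particular $Jq\ge\lambda/30$.

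In a clean block, the iterates $x_{\tau-n+1},\dots,x_\tau$ lie within $1/10$ of $x_\tau$. The next $n$ iterates lie within $1/10$ of $x_\tau\pm\pi/2$. On one of these two stretches, $|\sin x_t|\ge1/\sqrt2-1/10>1/2$. Therefore
$$R_T\ge\frac{Nn}{4T}\ge\frac N{80\gamma T}.\tag{9}$$
If $\lambda\ge240$, Chebyshev's inequality gives $\mathbb P(N\ge\lambda/60)\ge1/2$. With (9), this handles the term $\lambda$.

Next let $k^*=\lfloor\ell/(6\log(e+\ell/\lambda))\rfloor$. We may assume $k^*\ge1$. Put $k=\min\{J,k^*\}$, and form $k$ disjoint groups of $\lfloor J/k\rfloor$ blocks. Each group contains a clean block with probability at least
$$\frac12\min\Big\{1,\frac{Jq}{2k}\Big\}\ge\frac1{120(1+\ell/\lambda)}>(e+\ell/\lambda)^{-6}.$$
By independence, $\mathbb P(N\ge k)>(e+\ell/\lambda)^{-6k}\ge\delta$. Together with (9) and $J\ge\gamma T$, this handles the last term of $\Phi_0$.

The instances in Steps 1 and 2 belong to every $\mathcal C_s$, so the first inequality of Theorem 1(b) follows.

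**Step 3 (The term $(\lambda/\delta)^{s/2}$ for $s>0$).** Take $f(x)=(1+x^2)^{s/2}$ and $x_1=0$. This function is $2$-smooth. For $s\le1$ it satisfies $|f(x)-f(y)|\le|x-y|^s$, and for $s>1$ it satisfies $|f'|\le s\bar f^{1-1/s}$. So it is admissible for $\mathcal C_s$.

Use the noise of Lemma 2 with all $\varsigma_j=-1$. On $E$,
$$x_{j+1}=r:=\gamma A=\tfrac18\sqrt{\lambda/\delta}.$$
We may assume $r\ge2$, since otherwise the summand is bounded by a constant. On $[r/2,r]$ we have $\frac s4r^{s-1}\le f'\le4r^{s-1}$. So at least $\min\{r^{2-s}/(8\gamma),\,3T/4\}$ iterates lie in this interval, and
$$R_T\ge\frac{s^2}{16}\,r^{2s-2}\min\Big\{\frac{r^{2-s}}{8\gamma T},\frac34\Big\}.$$

If $s\ge1$, this is at least $c\min\{1,r^s/(\gamma T)\}$. If $s<1$ and $\gamma\le\delta$, then $r^{2-s}\le r^2=\gamma^2T/(64\delta)\le\gamma T$. The minimum is then attained by its first entry, and $R_T\ge cr^s/(\gamma T)$. Since $\mathbb P(E)>\delta$, the proof is complete. ∎
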